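# Local Tuning of the Order of Constraints in Lipschitz Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Lipschitz global optimization with $m$ constraints that are evaluated separately. We ask how close an algorithm can come to the index scheme run with the order of constraints and the trial points that are best in hindsight. All functions are defined on the whole search box, and bounds at least twice their Lipschitz constants are known. The algorithm must be feasible and optimal within $2\varepsilon$, while the run it competes with proves that a feasible point is optimal within $\varepsilon$.

We propose a randomized algorithm that learns which constraints are worth evaluating in each sector of the box, and we bound its expected cost on every problem. For equal evaluation costs, fixed dimension and a suitable value of its parameter, it is within a factor $O(\sqrt m)$ of the best run. The factor falls to $O(\log^2m)$ when that run needs at least $m^2$ evaluations. In dimension one we prove that $\sqrt m$ is the best possible order, and that the best possible order for deterministic algorithms is $m$.

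**Key words:** Global optimization, nonlinear constraints, index scheme, local tuning, order of constraints, evaluation complexity.

## 1. Introduction

There is a large literature on the constrained minimization of black-box Lipschitz functions (see [18]). We study the problem

$$f^*=\min\{f(x):x\in X,\ g_j(x)\le0,\ 1\le j\le m\},\qquad X=[0,1]^d,\tag{1}$$

where $m\ge2$ and the feasible set is nonempty. We write $g_{m+1}=f$ and denote the maximum norm by $|\cdot|$. All functions are defined on $X$, and upper bounds for their Lipschitz constants are known. After dividing each function by its bound, we have

$$|g_j(x')-g_j(x'')|\le|x'-x''|,\qquad1\le j\le m+1.\tag{2}$$

Our method is correct under (2). For estimates of cost we suppose that the bounds have a margin:

$$|g_j(x')-g_j(x'')|\le\tfrac12|x'-x''|,\qquad1\le j\le m+1.\tag{3}$$

One evaluation of $g_j$ costs $c_j\ge1$, and other computations are not counted. Put $c=c_1+\dots+c_m$. We speak of *unit costs* if $c_1=\dots=c_{m+1}=1$. A point $x$ is a *$\delta$-solution* if $f(x)\le f^*+\delta$ and $g_j(x)\le\delta$ for all $j\le m$.

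In the index scheme [17], a *trial* evaluates the constraints at a point in a prescribed order and ends at the first violated one. The objective function is evaluated if none is violated. Call a finite set of trials a *conclusive run* if it contains a feasible point $\hat x$ such that every problem satisfying (2) and having the same observed values has optimal value greater than $f(\hat x)-\varepsilon$. Let

$$I^*=\text{the least cost of a conclusive run, over all orders and all sets of trial points.}\tag{4}$$

This number is finite by compactness. No index method with a fixed order can guarantee accuracy $\varepsilon$ at a smaller cost, even if it was designed for the problem at hand.

Sergeyev and Markin [14] combined the index scheme with local tuning, in order to adapt the search to the behavior of each function in each part of the domain. Their approach was developed in [13, 15], and a branch-and-bound form of the scheme is given in [12]. These methods keep the order fixed, although it determines both the cost of a trial and the size of the region that the trial rules out.

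Barkalov and Strongin [4] let the order change from point to point. Separate evaluation of constraints is also used in direct search [1] and in Bayesian optimization [10]. We know of no result comparing the cost of such a method with that of the best order. Bounds valid problem by problem are available for a single function [3, 9, 19]. Their direct extension, which evaluates all constraints at every point, loses a factor of order $m$.

The choice of an order of tests has been studied for a given collection or stream of items [2, 6, 16]. There the items do not depend on the order, and each is rejected separately. In (1) the search itself produces the points, and an evaluation rejects a whole ball, whose size depends on the constraint chosen.

Here we apply local tuning to the choice of the constraint. Theorem 1 compares the resulting method, for arbitrary costs, with the best partition of $X$ into sectors from a given family, each sector having its own order. For unit costs and under (3), we obtain the following.

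i. A $2\varepsilon$-solution is found at expected cost $O(8^d\sqrt m\,I^*)$. If $I^*\ge m^2$, it is found at expected cost $O(8^dI^*\log^2m)$.

ii. Already for $d=1$, no algorithm that always returns a $2\varepsilon$-solution can improve the order $\sqrt m$.

iii. For $d=1$, every deterministic algorithm of this kind loses a factor of order $m$, even on problems with arbitrarily large $I^*$. Thus, in the worst case, a deterministic rule for adapting the order gains at most a constant factor over evaluating everything.

All constants hidden in $O(\cdot)$ are absolute. Section 2 presents the algorithm, Section 3 estimates its cost, and Section 4 contains the lower bounds. Section 5 lists what remains open.

## 2. Description of the Algorithm

The method has an accuracy $\varepsilon>0$, a tuning parameter $\tau\ge1$, and a finite family $\mathcal S$ of Borel subsets of $X$, called *sectors*, with $X\in\mathcal S$. Put $L=\lceil\log_2c\rceil$. For each *level* $i=0,\dots,L$ define

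$$\alpha_i=\frac1{2(L+1)}+\frac1{2(i+1)(i+2)},\qquad\theta_i=\frac{\alpha_i2^{-i}}{4\tau},\qquad M_i=\{j\le m:c_j\le2^i\}.\tag{5}$$

Note that $\sum_i\alpha_i<1$. Levels with empty $M_i$ are ignored. Level $i$ keeps weights $w_i(S,j)$ for $S\in\mathcal S$ and $j\in M_i$, all initially equal to 1. Iteration $t$ consists of the following steps.

**Step 1.** Let $X_t$ be the set of $x\in X$ such that $|x-z|\ge g_j(z)$ for every constraint value $g_j(z)$ obtained so far. Let

$$\varphi_t(x)=\max_z\{f(z)-|x-z|\},$$

where $z$ runs over the points at which $f$ has been evaluated. If there are none, $\varphi_t=-\infty$. Take as $x^t$ the lexicographically first minimizer of $\varphi_t$ over $X_t$.

**Step 2.** For each level $i$ and each $j\in M_i$ compute

$$W_i(j)=\sum_{S\ni x^t}w_i(S,j),\qquad q_i(j)=\frac{W_i(j)}{\sum_{l\in M_i}c_lW_i(l)}.\tag{6}$$

Put $q_i(j)=0$ for $j\notin M_i$, and write $q_i(J)=\sum_{j\in J}q_i(j)$.

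**Step 3.** Evaluate at most one constraint at $x^t$, choosing $j$ with probability $\sum_i\alpha_iq_i(j)$. Independently, evaluate $f(x^t)$ with probability $1/c_{m+1}$.

**Step 4.** Independently, with probability $1/c$, make a *full check*: evaluate all $m$ constraints at $x^t$ and go to Step 5. Otherwise end the iteration.

**Step 5.** Stop and return $x^t$ if $g_j(x^t)\le2\varepsilon$ for all $j\le m$ and an earlier iteration has evaluated $f$ within distance $\varepsilon$ of $x^t$.

**Step 6.** For each level $i$ form the set

$$J_i=\bigl\{j\in M_i:\ q_i(\{l:g_l(x^t)\ge g_j(x^t)\})\le\theta_i\bigr\}.\tag{7}$$

For all $S\ni x^t$ and $j\in M_i$, multiply $w_i(S,j)$ by

$$1+\tau\,\mathbf 1_{\{j\in J_i\}}-\tau c_jq_i(J_i).\tag{8}$$

Some remarks explain these rules. Step 1 is Piyavskii's rule [11], applied to the points not yet known to be infeasible. Since $\sum_jc_jq_i(j)=1$, the probabilities of the constraints in Step 3 sum to at most 1. The expected cost of an iteration is at most 3, whatever the value of $m$.

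Level $i$ looks for the constraints that a good order would reach after spending about $2^i$. It does not reward a constraint merely for being violated, because a small violation removes only a small ball. Instead, (7) takes constraints in decreasing order of their values, for as long as their total probability stays small.

This creates an alternative on which the whole analysis rests. Suppose that the best run covers $x^t$ using constraint $j$, which we do not know. Either Step 3 has a good chance of choosing a constraint at least as large as $g_j$ at $x^t$, or a full check increases the weight of $j$.

Several ingredients are borrowed. Multiplying the weights of a set of small total weight is Clarkson's device [5]. Redistributing weight only among the sectors containing the point follows [7], and (8) is an update with individual rates of the kind used in [8]. Occasional evaluation of all tests appears in [2].

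## 3. Estimates of the Cost of the Search

We first verify that the answer is correct.

**LEMMA 1.** *Under (2), the algorithm stops with probability one and returns a $2\varepsilon$-solution. At every iteration,*

$$\varphi_t(x^t)\le f^*.\tag{9}$$

*Proof.* By (2), the compact set $X_t$ contains every feasible point, and $\varphi_t\le f$. This gives (9). If $f(z)$ is known and $|z-x^t|\le\varepsilon$, then

$$f(x^t)\le f(z)+\varepsilon\le\varphi_t(x^t)+2\varepsilon\le f^*+2\varepsilon.$$

So the point returned is a $2\varepsilon$-solution.

An iteration for which no such $z$ exists evaluates $f$ with probability $1/c_{m+1}$, and the points of these evaluations are more than $\varepsilon$ apart. Any other iteration makes a full check with probability $1/c$. That check either stops the search or finds a value above $2\varepsilon$, and points of the latter kind are more than $2\varepsilon$ apart. Since $X$ is bounded, the expected number of iterations is finite. ∎

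Next we define what the algorithm is compared with. To a pair $(z,j)$ assign the open ball with center $z$ and radius

$$\rho(z,j)=\begin{cases}g_j(z),&j\le m,\\ f(z)-f^*+\varepsilon,&j=m+1,\ z\text{ feasible},\\ f(z)-f^*,&j=m+1,\ z\text{ infeasible}.\end{cases}\tag{10}$$

Only pairs with positive radius are used. A *certificate* consists of a partition of $X$ into sectors from $\mathcal S$ and, for each sector $S$ of the partition, an order of the constraints and a finite list of pairs whose balls cover $S$.

The *price* $p$ of a pair with $j\le m$ is the total cost of $g_j$ and of the constraints preceding it in the order of $S$. The price of a pair with $j=m+1$ is $c_{m+1}$. We denote by $C$ the sum of the prices over all lists. We denote by $k$ the number of distinct couples $(S,j)$, $j\le m$, that occur in the certificate.

**LEMMA 2.** *There is a certificate with the single sector $X$ and with $C\le I^*$.*

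*Proof.* Take a conclusive run of cost $I^*$. A trial at $z$ that ends with $g_j$ gives the pair $(z,j)$, whose price does not exceed the cost of the trial.

Suppose that a point $x$ lies in none of the balls. For each $j\le m+1$ let $\tilde g_j(u)=\max_z\{g_j(z)-|u-z|\}$, where $z$ runs over the points at which the run evaluated $g_j$. These functions satisfy (2) and agree with the observed values. Moreover, $\tilde g_j(x)\le0$ for $j\le m$, and $\tilde g_{m+1}(x)\le f^*-\varepsilon\le f(\hat x)-\varepsilon$. Hence the run is not conclusive, a contradiction. ∎

The margin in (3) is used only in the following subdivision, a standard device for Lipschitz functions (compare [3]).

**LEMMA 3.** *Assume (3) and fix a certificate. Then $X$ can be partitioned into cells so that each cell belongs to one pair and lies in the sector of that pair, and each pair has at most $8^d$ cells. Every cell is of one of three types.*

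*(a) The pair has $j\le m$. If $x^t$ lies in the cell and a constraint $l$ with $g_l(x^t)\ge g_j(x^t)$ is evaluated there, then no later point lies in the cell.*

*(b) The pair has $j=m+1$. After $f$ has been evaluated in the cell, no later point lies in it.*

*(c) The pair has $j=m+1$. After $f$ has been evaluated in the cell, a full check in it at any later iteration stops the search.*

*Proof.* Divide each ball, of radius $\rho$, into $8^d$ cubes of side $\rho/4$, and intersect them with the sector. Assign each point of $X$ to the first of the resulting sets that contains it.

If $j\le m$, then $g_j>\rho/2$ on the ball by (3). The evaluation described in (a) therefore removes the whole cell from the set in Step 1.

Let $j=m+1$, and suppose that the center is infeasible or that $\rho\ge4\varepsilon$. Then (3) and (10) give $f-f^*>\rho/4$ on the ball. After an evaluation of $f$ in the cell, the minorant exceeds $f^*$ throughout the cell. Now (9) gives (b).

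In the remaining case the center is feasible and $\rho<4\varepsilon$. All constraints are then below $2\varepsilon$ on the cell, and its diameter is less than $\varepsilon$. This gives (c). ∎

Keep the certificate fixed. To each of its $k$ couples $(S,j)$ assign the level $i=\lceil\log_2p\rceil$, where $p$ is the price of $j$ in $S$. Then $c_j\le p\le2^i<2p$, so $j\in M_i$.

Consider an iteration whose point lies in a cell of type (a), with couple $(S,j)$ of level $i$. Call it *light* if $j\in J_i$, and *heavy* otherwise. The sets (7) are defined whether or not a full check is made. For a fixed problem, they are determined before the random choices of the iteration. Put

$$\Lambda=\frac{\ln(m|\mathcal S|)}{\ln(1+\tau)}.$$

**LEMMA 4.** *If $A$ full checks have been made by the end of some iteration, then at most $A/2+k\Lambda$ of them were made at light iterations.*

*Proof.* We may suppose that Step 6 is also executed after the last check.

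If $J_i$ is nonempty, apply (7) to a member of $J_i$ with the smallest value. This shows that $q_i(J_i)\le\theta_i$. Hence, for $j\in M_i$,

$$\tau c_jq_i(J_i)\le b_{ij}:=\tfrac14\alpha_ic_j2^{-i}\le\tfrac14,$$

and the weights stay positive. By (6), an update changes the total weight of level $i$ by

$$\tau\sum_{j\in J_i}W_i(j)-\tau q_i(J_i)\sum_{j\in M_i}c_jW_i(j)=0.$$

Consequently no weight ever exceeds $m|\mathcal S|$.

Take a couple $(S,j)$ of level $i$. Let $A_S$ be the number of full checks in $S$. Let $n(S,j)$ be the number of those made at light iterations in cells of this couple.

Every check in $S$ multiplies $w_i(S,j)$ by at least $1-b_{ij}$. A check counted by $n(S,j)$ multiplies it by at least $(1+\tau)(1-b_{ij})$. Checks outside $S$ do not change it. Since $\ln(1-b)\ge-4b/3$ for $0\le b\le1/4$, we get

$$n(S,j)\ln(1+\tau)\le\tfrac43b_{ij}A_S+\ln(m|\mathcal S|).\tag{11}$$

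In a fixed sector, the constraints of level $i$ have total cost at most $2^i$, because the last of them in the order has price at most $2^i$. The numbers $b_{ij}$ of all couples of this sector therefore sum to at most $\sum_i\alpha_i/4\le1/4$.

The sectors of the certificate partition $X$, so $\sum_SA_S=A$. Summing (11) gives

$$\sum_{(S,j)}n(S,j)\le\frac A{3\ln(1+\tau)}+k\Lambda.$$

It remains to note that $3\ln2>2$. ∎

**THEOREM 1.** *Assume (3). For every certificate, the expected cost of the algorithm is at most*

$$192\cdot8^d\,\tau\sum p\,\lambda(p)+6c\,(1+k\Lambda),\tag{12}$$

*where the sum runs over the pairs of the certificate and*

$$\lambda(p)=\min\{(L+1)^2,\ (3+\log_2p)^4\}.$$

*In particular, the sum is at most $(L+1)^2C$.*

*Proof.* Let $T$ be the number of iterations, truncated at an arbitrary fixed integer. We use the following elementary fact. If every iteration of some kind is the last of its kind with conditional probability at least $\pi$, then the expected number of such iterations is at most $1/\pi$. There are four kinds to count.

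*Iterations in a cell of type (b) or (c) in which $f$ has not yet been evaluated.* Their expected number is at most $c_{m+1}=p$ for each cell.

*Other iterations in cells of these types.* By Lemma 3 they occur only in cells of type (c), and each stops the search with probability $1/c$. Their expected number is at most $c$ in total.

*Heavy iterations.* Consider a cell with price $p$ and level $i$. By (7), at a heavy iteration Step 3 chooses a constraint $l$ with $g_l(x^t)\ge g_j(x^t)$ with probability greater than $\alpha_i\theta_i$. By Lemma 3(a), the expected number of heavy iterations in the cell is at most

$$\frac1{\alpha_i\theta_i}=\frac{4\tau2^i}{\alpha_i^2}\le32\,\tau p\,\lambda(p).$$

Here we used $2^i<2p$ and $\alpha_i^{-2}\le4\lambda(p)$, which follows from (5).

*Light iterations.* Given the past, every iteration makes a full check with probability $1/c$, whether or not it is light. Take expectations in Lemma 4 and multiply by $c$. The expected number of light iterations is then at most $\mathbb ET/2+ck\Lambda$.

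Adding the four estimates, we obtain

$$\mathbb ET\le32\cdot8^d\,\tau\sum p\,\lambda(p)+c+\tfrac12\mathbb ET+ck\Lambda.$$

Solve for $\mathbb ET$ and remove the truncation by monotone convergence. Each iteration has conditional expected cost at most 3, which gives (12). ∎

The algorithm is not told the certificate, so (12) holds for the best partition, orders and points at once. If $\mathcal S$ consists of all dyadic cubes of side at least $\varepsilon\le1/2$, then $\ln|\mathcal S|=O(d\log(1/\varepsilon))$.

The freedom to change the order can be worth a factor of order $m$. With unit costs, suppose that each of $m$ sectors is covered by $n$ balls of its own constraint. These balls have total price $mn$ with local orders, and $m(m+1)n/2$ with any single order.

**COROLLARY 1.** *Assume (3) and unit costs, and let $\mathcal S=\{X\}$.*

*(a) With $\tau=m^{1/3}$, the expected cost is $O(8^d\sqrt m\,I^*)$.*

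*(b) With $\tau=1$, it is $O(8^dI^*\log^2m+m\sqrt{I^*}\log m)$. This is $O(8^dI^*\log^2m)$ when $I^*\ge m^2$.*

*(c) Suppose that $X$ is covered by $n$ balls (10) that involve only $k\ge1$ of the constraints. With $\tau=1$, the expected cost is $O(8^dnk\log^4(2k)+mk\log m)$.*

*Proof.* Use the certificate of Lemma 2. Its $k$ constraints have different positive integer prices, so $k^2/2\le C\le I^*$. Now (12) gives (b).

For $\tau=m^{1/3}$ we have $\Lambda\le3$, and (12) becomes $O(8^dm^{1/3}I^*\log^2m+m\sqrt{I^*})$. A conclusive run contains a feasible point, so $I^*>m$. This proves (a).

For (c), put the $k$ constraints first in the order. All prices are then at most $k$. ∎

Running two copies of the method and alternating their evaluations gives (a) and (b) together. Part (c) shows that constraints which are not needed contribute only an additive term, independent of $n$ and $\varepsilon$.

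## 4. Comparison with Other Algorithms

In this section $d=1$ and costs are unit. An algorithm may evaluate any function at any point. We call it *correct* if it returns a $2\varepsilon$-solution with probability one on every feasible problem satisfying (3). All our lower bounds use one family of test problems.

Fix $D\ge1$ and put $h_i=4^{i-D-1}$ and $\varepsilon=h_0/100$. A *node* of height $i$ is a closed interval of half-length $h_i$, constructed as follows. The only node of height $D$ is $[0,1/2]$. A node of height $i\ge1$ with center $z$ has two children of height $i-1$, with centers $z\pm h_i/2$.

The centers of the nodes of height 0 are called *sites*. They form a set $Z$ of $n=2^D$ points. Put

$$f(x)=x/2,\qquad g_1(x)=\tfrac12\operatorname{dist}(x,Z\cup\{1\}).$$

The *bump* of a node of height $i$ with center $z$ is the function $\frac12\max\{0,2h_i-|x-z|\}$. Each of $g_2,\dots,g_m$ is assigned a height, and is the sum of the bumps of some nodes of that height.

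The centers of nodes of height $i$ are at least $4h_i$ apart. Hence their bumps do not overlap, and (3) holds. A bump vanishes at $x=1$, and the sites at which it is positive are exactly those of its node. We say that these sites lie *under* the bump. A bump is *seen* if its constraint is evaluated at a point where the bump is positive.

**LEMMA 5.** *Suppose that every site lies under a bump.*

*(a) With probability one, a correct algorithm sees a bump over every site. Every conclusive run also does so.*

*(b) Let $\mathcal N$ be a set of disjoint nodes of heights below $D$ that together contain all sites. Suppose that each $v\in\mathcal N$, with center $z_v$, carries a bump of a constraint $j(v)$. Then $X$ is covered by the balls of the pairs $(z_v,j(v))$, the pair $(1,m+1)$, and $O(|\mathcal N|+D)$ pairs with $j=1$.*

*Proof.* The only feasible point is $x=1$. Define the *gap* of a node of height $i\ge1$ as the closure of the part not covered by its children. The sites of a node of height $i$ lie within $2h_i/3$ of its center. It follows that

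$$g_1\ge h_i/24\ \text{ on gaps of height }i,\qquad g_1(x)\ge(1-x)/12\ \text{ on }[1/2,1].\tag{13}$$

(a) A point of $[0,1/2]$ lies in a gap or in a node of height 0. In either case some constraint is at least $h_0/6>2\varepsilon$ there. By (13), the point returned therefore has $x\ge1-24\varepsilon$, and $f(x)>1/4+2\varepsilon$.

Suppose that no bump over some site is seen. Delete all bumps over this site. The observations and the answer do not change, but the site becomes feasible, so that $f^*\le1/4$ and the answer is wrong. There are finitely many sites, so for a correct algorithm this event has probability zero. The same deletion proves the statement about conclusive runs.

(b) The ball of $(z_v,j(v))$ is the interior of $v$. The rest of $[0,1/2]$ lies in the gaps of the $|\mathcal N|-1$ proper ancestors of the nodes of $\mathcal N$. By (13), each gap is covered by $O(1)$ balls of $g_1$, and $[1/2,1-\varepsilon]$ is covered by $O(\log(1/\varepsilon))=O(D)$ such balls. The ball of $(1,m+1)$ covers $(1-\varepsilon,1]$. ∎

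Suppose that all bumps have height 0 and that $g_1$ is first in the order. Take for $j(v)$ the first constraint with a bump at $v$. Then the pairs in (b) are produced by trials of the index scheme, and these trials form a conclusive run. The trial at $x=1$ costs $m+1$.

**THEOREM 2.** *Let $m\ge3$, $D\ge1$ and $n=2^D$. For every correct deterministic algorithm there is a test problem with $n\le I^*=O(n+m)$ on which the algorithm makes at least $mn/2$ evaluations.*

*Proof.* Give all constraints $j\ge2$ height 0, and put $s=\lfloor(m-1)/2\rfloor$. We construct the problem while the algorithm runs. For each site, the first $s$ distinct constraints $j\ge2$ evaluated at distance less than $2h_0$ from it get no bump there. If fewer than $s$ are ever evaluated, complete the list arbitrarily. The other $m-1-s$ constraints get a bump there.

By Lemma 5(a), the algorithm makes at least $n(s+1)\ge mn/2$ evaluations, and $I^*\ge n$.

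At each site at least half of $g_2,\dots,g_m$ have a bump. Hence, for any set of sites, some constraint has bumps at half of them or more. Put $g_1$ first, and repeatedly append such a constraint for the sites not yet served. At most $n2^{1-u}$ sites are served by the $u$-th constraint appended. The trials at the sites then cost at most $\sum_{u\ge1}(u+1)n2^{1-u}=O(n)$. Lemma 5(b) gives $I^*=O(n+m)$. ∎

The factor $m$ is attained deterministically. Use Steps 1 and 5 and evaluate all $m+1$ functions at each iteration. By Lemma 3, no cell is visited twice before the last iteration. By Lemma 2, the cost is at most $(m+1)(8^dI^*+1)$.

**THEOREM 3.** *Let $D\ge1$ and $n=2^D$. For every correct algorithm, randomized or not, there is a test problem on which its expected cost is at least $mn/2$. This problem has a certificate with one sector, $k\le n+1$ and $C=O(n^2)$, and it has $I^*=O(n^2+m)$.*

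*Proof.* Give each site one bump of height 0. Choose its constraint uniformly from $2,\dots,m$, independently for different sites. Put $g_1$ first in the order, followed by the constraints that have bumps. Lemma 5(b) gives the stated bounds on $k$, $C$ and $I^*$.

Fix one site, the choices at the other sites, and the random choices of the algorithm. Until it sees the bump at this site, the algorithm tries constraints near the site in a fixed sequence. By Lemma 5(a) it must reach the right one, which is uniform among $m-1$ candidates. This takes at least $m/2$ evaluations on average.

Summing over the sites gives an average cost of at least $mn/2$. So this bound holds for at least one of the problems. ∎

For $m\ge4$, choose $n$ with $\sqrt m/2<n\le\sqrt m$. Then $I^*=O(m)$, while the cost is at least $m^{3/2}/4$. Thus the factor in Corollary 1(a) has the best possible order. Theorem 3 also shows that a term of order $mk$ must appear in (12).

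The next result shows that the logarithms in the first term of (12) cannot all be removed, even if the order is disclosed to the algorithm.

**THEOREM 4.** *There is an absolute constant $\gamma>0$ with the following property. Let $m\ge16$ and $B>0$. For every correct algorithm there are a test problem and a certificate with one sector and the order $g_1,\dots,g_m$ such that the expected cost is at least $\gamma C\log m+B$.*

*Proof.* Put $H=\lfloor\log_2m\rfloor-2$ and take $D>H$. Give $g_2$ height 0. For $i=1,\dots,H$, give the next

$$r_i=\lceil2^{i+1}/i\rceil\le3\cdot2^i/i$$

constraints height $i$. This uses fewer than $2^{H+2}\le m$ constraints. The remaining ones are identically zero. A constraint of height $i\ge1$ has price at most $2+r_1+\dots+r_i=O(2^i/i)$.

For $0\le i\le H$, let each of these constraints of height $i$ have a bump at each node of height $i$ with probability $2^{-i}$, all independently. In particular, $g_2$ has a bump at every site.

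An evaluation inspects at most one of these random choices. If that choice is new, it reveals a bump with probability $2^{-i}$, and the bump lies over $2^i$ sites. Hence each evaluation increases the number of sites under bumps already seen by at most 1 in conditional expectation. By Lemma 5(a), the number $N$ of evaluations satisfies

$$\mathbb EN\ge n.\tag{14}$$

Let $\mathcal N$ consist of the maximal nodes that carry a bump. A node of height $l$, $1\le l\le H$, carries none with probability $(1-2^{-l})^{r_l}\le e^{-2/l}$. So the probability that no proper ancestor of a given node of height $i\le H$ carries a bump is at most

$$\exp\Bigl(-\sum_{l=i+1}^H\frac2l\Bigr)\le\Bigl(\frac{i+1}{H+1}\Bigr)^2.$$

For $i\ge1$ the node itself carries a bump, independently of its ancestors, with probability at most $r_i2^{-i}\le3/i$. There are $n2^{-i}$ nodes of height $i$. The expected total price of those that belong to $\mathcal N$ is therefore at most

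$$n2^{-i}\cdot\frac3i\Bigl(\frac{i+1}{H+1}\Bigr)^2\cdot O\Bigl(\frac{2^i}i\Bigr)=O\Bigl(\frac n{H^2}\Bigr).$$

For $i=0$ it is at most $2n/(H+1)^2$. The number $|\mathcal N|$ does not exceed the total price of its nodes. Summing over $i$ and using Lemma 5(b), we get $\mathbb EC=O(n/H+D)$.

Together with (14), this gives $\mathbb E[N-\gamma C\log m]\ge n/2$ for a small absolute constant $\gamma$ and all large $D$. Take $D$ so large that also $n/2\ge B$. Then at least one of the problems has the required property. ∎

Table I collects the comparisons with the index scheme.

**TABLE I.** Best attainable worst-case ratio of expected cost to $I^*$, for $d=1$ and unit costs, under (3).

| Algorithms | All problems | Problems with $I^*\ge m^2$ |
|---|---|---|
| Deterministic | $\Theta(m)$ | $\Theta(m)$ |
| Randomized | $\Theta(\sqrt m)$ | $O(\log^2m)$ |

## 5. Conclusions

The choice of which constraint to evaluate can be tuned locally during the global search, with a guarantee on every problem satisfying (3). For one variable and unit costs, the worst-case loss against the best run of the index scheme has exact order $\sqrt m$ with randomization and $m$ without it. When $I^*\ge m^2$, the randomized loss is only polylogarithmic.

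A gap remains between the factor $\log^2m$ of Theorem 1 and the factor $\log m$ of Theorem 4. Our results require known Lipschitz bounds and functions defined on the whole box, so they do not cover estimated constants or partially defined constraints. We have counted evaluations only. The auxiliary problem of Step 1 can be expensive for large $d$, and the method has not been tested numerically.
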